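# The Total Communication Complexity of Decentralized Continuous DR-Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how many bits $n$ networked nodes must exchange to approximately maximize a sum of monotone continuous DR-submodular functions over a convex set in $\mathbb R^d$. The answer is governed by an explicit sequence of ratios $\alpha_1=1-1/e$, $\alpha_2\approx0.560$, $\alpha_3\approx0.539,\dots$ that decreases to $1/2$. Suppose that $2\le n\le d$, the network has polylogarithmic diameter, and the nodes evaluate polynomially many gradients. Then every fixed ratio strictly between $\alpha_{L+1}$ and $\alpha_L$ costs $\tilde\Theta(dn^{1/L})$ bits in total, and the ratio $1/2$ costs $\tilde\Theta(d)$ bits. Thus the whole network can reach $1/2$ for about the price of one gradient, whereas approaching $1-1/e$ costs about one gradient per node.

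## 1 Introduction

We consider $n$ nodes that communicate over a graph in order to solve

$$\max_{\boldsymbol x\in\mathcal C}\ F(\boldsymbol x)=\sum_{i=1}^nF_i(\boldsymbol x),\tag{1}$$

where $\mathcal C\subset\mathbb R^d_+$ is compact and convex, and the monotone DR-submodular function $F_i$ is accessible to node $i$ alone. Let $\boldsymbol x^*$ be a maximizer and $\mathrm{OPT}=F(\boldsymbol x^*)$. An algorithm has *ratio* $\alpha$ if its output $\hat{\boldsymbol x}\in\mathcal C$ satisfies $\mathbb E F(\hat{\boldsymbol x})\ge\alpha\,\mathrm{OPT}$ on every instance.

Mokhtari et al. (2018) approached the tight ratio $1-1/e$ within $\epsilon$ in $\mathcal O(1/\epsilon^2)$ rounds. Xie et al. (2019) reduced this to $\mathcal O(1/\epsilon)$ with their gradient tracking method DeGTFW. They motivate decentralization partly by scalability, and their experiments measure the total amount of data received by all nodes.

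In this measure, two questions remain. The **first** is whether the cost must grow as $nd$. In both methods, every node receives a full iterate in every round. Compressing gradients does not remove this cost, because a node apparently needs the whole iterate to evaluate even one partial derivative. The **second** is whether the answer depends on the desired ratio.

We answer both questions in terms of the sequence

$$\alpha_1=1-\frac1e,\qquad \alpha_{k+1}=\frac{5\alpha_k-1-\sqrt{(3\alpha_k-1)^2+4(2\alpha_k-1)^2}}2 .\tag{2}$$

Let $m=\min\{n,d\}$ and let $\Delta$ be the diameter of the network. Our contributions are the following.

1. We give an algorithm, Layered Gradient Polling (LGP), that has ratio $\alpha_L-\epsilon$ and uses $\tilde{\mathcal O}(n+\Delta Ldm^{1/L}/\epsilon^4)$ bits, for any $L\ge1$. It reaches $1/2$ with $\tilde{\mathcal O}(n+\Delta d)$ bits. It handles every compact convex set and needs no bound on smoothness, sparsity or heterogeneity.
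2. We prove that every fixed ratio above $\alpha_{L+1}$ requires $\tilde\Omega(dm^{1/L})$ bits on every network. Messages and local computations may be arbitrary. Only the number of oracle calls is restricted.

The two bounds match in both the exponents and the thresholds. In particular, for $n\le d$ and small $\Delta$, the largest ratio at which communication per node falls in proportion to $1/n$ is exactly $1/2$.

## 2 Related Work

Three lines of research bear on these results.

**Continuous Submodular Maximization.** Continuous greedy attains $1-1/e$ (Calinescu et al., 2011; Bian et al., 2017), and symmetry arguments show that better ratios need exponentially many queries (Vondrák, 2013). Stationary points guarantee $1/2$ (Hassani et al., 2017). Weighted averages of gradients along a ray restore $1-1/e$ and reduce the problem to online linear optimization (Filmus and Ward, 2014; Zhang et al., 2022; Pedramfar and Aggarwal, 2024). That known inequality is the case $L=1$ of our Lemma 2. Crediting each block with its marginal value over the preceding blocks is a classical route to $1/2$ (Fisher et al., 1978; Vetta, 2002).

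**Maximization with Partial Information.** Huang et al. (2020) proved streaming barriers of $2-\sqrt2$ for a cardinality constraint and about $1/2$ for partition matroids. Their good elements are indistinguishable from the others until later elements arrive. Fu et al. (2026) showed that $2-\sqrt2$ is the exact polynomial-query threshold for consistent maximization. One step of (2), started from $1$, gives this constant, and our one-level inequality and gadget are close relatives of those works. Feldman et al. (2020) found a barrier of $1/2$ for one-way protocols that split the ground set. In these models, the order of arrival withholds information. Our protocols are fully interactive, so the missing information must follow from the bit budget.

**Distributed Optimization.** Later work on (1) treats online and federated variants (Rafiey, 2024; Lu et al., 2025; Wan et al., 2026), in which participating nodes maintain full iterates. Ghadiri et al. (2024) save bits for convex functions that each depend on few coordinates. For finding stationary points, Gruntkowska et al. (2024) and Tyurin (2025) show that server-to-worker communication does not scale with $n$ for methods based on random sparsification. We know of no earlier constant-ratio method for the general problem (1) whose communication is nearly linear in $n+d$, and of no matching trade-off. Table 1 compares the bounds.

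Table 1: Total communication for $2\le n\le d$, polylogarithmic $\Delta$, and fixed $L$ and small fixed $\epsilon$. The network has $|E|\ge n-1$ links.

| Algorithm | DeGTFW | LGP, one layer | LGP, $L$ layers | LGP, $\lceil\log_2 n\rceil$ layers |
|---|---|---|---|---|
| ratio | $1-1/e-\epsilon$ | $1-1/e-\epsilon$ | $\alpha_L-\epsilon$ | $1/2$ |
| communication | $\Theta(\lvert E\rvert d)$ numbers per round | $\tilde{\mathcal O}(dn)$ | $\tilde{\mathcal O}(dn^{1/L})$ | $\tilde{\mathcal O}(d)$ |
| our lower bound | $\tilde\Omega(dn)$ | $\tilde\Omega(dn)$ | $\tilde\Omega(dn^{1/L})$ | $\Omega(d)$ |

## 3 Notations and Preliminaries

Vectors are bold, and vector inequalities and the minimum $\wedge$ are componentwise. We write $[d]=\{1,\dots,d\}$, $\boldsymbol x(S)=\sum_{j\in S}x_j$ and $s_+=\max\{s,0\}$. A tilde on an asymptotic symbol hides powers of $\log(nd/\epsilon)$.

**DR-submodularity.** A continuous nonnegative function $f$ is *monotone DR-submodular* if each increment $f(\boldsymbol x+\delta\boldsymbol e_j)-f(\boldsymbol x)$, $\delta>0$, is nonnegative and nonincreasing in $\boldsymbol x$. Each $F_i$ has this property and is differentiable on a box $[\boldsymbol 0,\bar{\boldsymbol x}]\supseteq\mathcal C$.

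We extend $F_i$ to $\mathbb R_+^d$ as $F_i(\boldsymbol x\wedge\bar{\boldsymbol x})$, and set $\partial_jF_i(\boldsymbol x)=0$ when $x_j\ge\bar x_j$. The gradient remains nonnegative and nonincreasing. For $\boldsymbol x,\boldsymbol y\ge\boldsymbol 0$, the function $t\mapsto F_i(\boldsymbol x+t\boldsymbol y)$ is concave, with right derivative $\langle\nabla F_i(\boldsymbol x+t\boldsymbol y),\boldsymbol y\rangle$.

**Network Model.** The network is a connected undirected graph that operates in synchronous rounds. All nodes know the graph and $\mathcal C$. A *query* by node $i$ returns the value and gradient of $F_i$ at a point of the box.

Each message crosses one link. It is encoded by a prefix-free code together with its sender, receiver and round number. The *total communication* is the sum of the encoded lengths. A *word* has $\mathcal O(\log(nd/\epsilon))$ bits, and we assume that a floating-point approximation of a gradient norm fits in a word.

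One designated node, the *root*, produces the output. We therefore measure the cost of finding a solution. Giving every node a full copy afterwards is a separate broadcast.

## 4 The LGP Algorithm

Fix $L\ge1$ and $\epsilon\in(0,1/4]$. Discard the coordinates that vanish on $\mathcal C$, and rescale the others so that the all-ones vector $\boldsymbol 1$ maximizes $\sum_j\ln x_j$ over $\mathcal C$. First-order optimality gives

$$\boldsymbol 1\in\mathcal C,\qquad\|\boldsymbol y\|_1\le d\quad\text{for all }\boldsymbol y\in\mathcal C.\tag{3}$$

Let $f_i(\boldsymbol x)=F_i(\epsilon\boldsymbol 1+\boldsymbol x)$, $\boldsymbol w_i=\nabla f_i(\boldsymbol 0)$ and $W_i=\|\boldsymbol w_i\|_1$. Using $\mathcal O(n)$ words on a shortest-path tree, the nodes agree on a number $V$ with

$$\sum_iW_i\le V\le2\sum_iW_i\le\frac{2\,\mathrm{OPT}}\epsilon.\tag{4}$$

The last inequality holds because $\langle\nabla F(\epsilon\boldsymbol 1),\epsilon\boldsymbol 1\rangle\le F(\epsilon\boldsymbol 1)\le\mathrm{OPT}$. If $V=0$, then $\boldsymbol 1$ is optimal, so we assume $V>0$.

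### 4.1 Layered Gradients

Node $i$ ranks the coordinates by decreasing $w_{ij}$. Put $d_0=0$ and $d_\ell=\lfloor(d/m)m^{\ell/L}\rfloor$ for $\ell\in[L]$. *Layer* $\ell$ of node $i$ consists of the coordinates with rank in $(d_{\ell-1},d_\ell]$.

When the node is understood, $\boldsymbol v_\ell$, $\boldsymbol v_{<\ell}$ and $\boldsymbol v_{\le\ell}$ denote $\boldsymbol v$ with all entries outside the indicated layers set to zero.

The main idea is that a node evaluates its derivatives in layer $\ell$ without knowing the iterate on the later, larger layers. Let $\kappa_k=\alpha_k-\alpha_{k+1}$ and $T_k=(2\alpha_k-1)/\kappa_k-1$. For $t\ge0$, define the weights

$$\omega_1(t)=e^{t-1}\mathbb 1\{t\le1\},\qquad\omega_{k+1}(t)=(1-\alpha_k)\mathbb 1\{t\le1\}+\kappa_k\mathbb 1\{t\le T_k\}.$$

For $\boldsymbol z,\boldsymbol v\ge\boldsymbol 0$ and $j$ in layer $\ell$ of node $i$, set

$$g_{ij}(\boldsymbol z)=\partial_jf_i(\boldsymbol z_{\le\ell}),\qquad
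\gamma_{ij}(\boldsymbol z,\boldsymbol v)=\int_0^\infty\omega_{L-\ell+1}(t)\,\partial_jf_i(\boldsymbol z_{\le\ell}+\boldsymbol v_{<\ell}+t\boldsymbol v_\ell)\,dt.\tag{5}$$

Write $\boldsymbol g=\sum_i\boldsymbol g_i$ and $\boldsymbol\gamma=\sum_i\boldsymbol\gamma_i$.

Lemma 1 below shows that $\int\omega_k=\alpha_k$. For each layer, a node can therefore draw $t$ with density $\omega_{L-\ell+1}/\alpha_{L-\ell+1}$ and multiply the corresponding derivatives by $\alpha_{L-\ell+1}$. This takes one query per layer and gives an unbiased estimate $\tilde{\boldsymbol\gamma}_i$ with

$$\boldsymbol 0\le\tilde{\boldsymbol\gamma}_i(\boldsymbol z,\boldsymbol v)\le\boldsymbol g_i(\boldsymbol z)\le\boldsymbol w_i.\tag{6}$$

### 4.2 Layered Gradient Polling

Set

$$\eta=\frac1{\ln(8d)},\quad K=\lceil\eta^{-2}\rceil,\quad\lambda=\ln\frac{2dK}\epsilon,\quad\nu=\frac Vd,\quad\tau=\frac\nu\lambda,\quad N=\Big\lceil\frac{(900K(\ln(d+1)+12))^2}{\epsilon^4}\Big\rceil.$$

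A *poll* estimates $\boldsymbol h=\sum_i\boldsymbol h_i$ by importance sampling, where $\boldsymbol h_i$ is $\boldsymbol g_i$ or $\tilde{\boldsymbol\gamma}_i$. At a prearranged round, node $i$ activates each layer $\ell$ independently with probability

$$p_{i\ell}=\min\Big\{1,\frac{W_i}{(d_{\ell-1}+1)\tau}\Big\}.$$

For an active layer, the node requests the entries of the root's current vectors in its first $\ell$ layers. For each $j$ in layer $\ell$, it then reports $h_{ij}/(p_{i\ell}\tau)$, rounded randomly and without bias to an adjacent integer. The root multiplies the sum of the reports by $\tau$ to obtain $\hat{\boldsymbol h}$.

Algorithm 1 first finds a moderate upper bound $\boldsymbol a$ on all later layered gradients. It then runs entropic online learning in the geometry given by $\boldsymbol a$. The symbol $\lfloor\cdot\rfloor_\epsilon$ rounds each entry down to a multiple of $\epsilon^2$, and $\mathrm{Ent}$ is Shannon entropy.

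> **Algorithm 1: LGP, as executed by the root**
>
> Initialize $\boldsymbol z^{(0)}=\boldsymbol 0$ and $\boldsymbol a^{(0)}=V\boldsymbol 1$.
>
> **for** $k=1,\dots,K$:
> 1. $\boldsymbol b^{(k)}=\arg\max_{\boldsymbol y\in\mathcal C}\sum_j(a_j^{(k-1)}y_j)^{1-\eta}$.
> 2. $\boldsymbol z^{(k)}=\boldsymbol z^{(k-1)}+\lfloor\epsilon\boldsymbol b^{(k)}/K\rfloor_\epsilon$.
> 3. Poll $\boldsymbol g(\boldsymbol z^{(k)})$ to get $\hat{\boldsymbol g}$, and set $\boldsymbol a^{(k)}=\boldsymbol a^{(k-1)}\wedge(2\hat{\boldsymbol g}+2\nu\boldsymbol 1)$.
>
> Let $\boldsymbol z=\boldsymbol z^{(K)}$, $\boldsymbol a=\boldsymbol a^{(K)}$ and $H=\max_{\boldsymbol y\in\mathcal C}\langle\boldsymbol a,\boldsymbol y\rangle$. Define $P(\boldsymbol y)=(a_1y_1,\dots,a_dy_d,H-\langle\boldsymbol a,\boldsymbol y\rangle)/H$.
>
> **for** $s=1,\dots,N$:
> 1. $\boldsymbol y^{(s)}=\arg\max_{\boldsymbol y\in\mathcal C}\big\{\sum_{s'<s}\langle\hat{\boldsymbol\gamma}^{(s')},\boldsymbol y\rangle+H\sqrt N\,\mathrm{Ent}(P(\boldsymbol y))\big\}$.
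> 2. $\boldsymbol v^{(s)}=\lfloor(1-2\epsilon)\boldsymbol y^{(s)}\rfloor_\epsilon$.
> 3. Poll $\sum_i\tilde{\boldsymbol\gamma}_i(\boldsymbol z,\boldsymbol v^{(s)})$ to get $\hat{\boldsymbol\gamma}^{(s)}$.
>
> **Return** $\boldsymbol x^{(s)}=\epsilon\boldsymbol 1+\frac\epsilon K\sum_k\boldsymbol b^{(k)}+(1-2\epsilon)\boldsymbol y^{(s)}$ for a uniformly random $s\in[N]$.

The output is a convex combination of points of $\mathcal C$, so it is feasible. The root's optimization steps are explicit concave programs and require no queries or messages.

## 5 Convergence Analysis

We state four lemmas and then the guarantee of LGP. The proofs for this section and the next are in the **Appendix**. The first lemma describes the constants.

**Lemma 1.** *For all $k\ge1$, we have $T_k>1$, $\int\omega_k=\alpha_k$, and*

$$\kappa_k(T_k+1)=2\alpha_k-1,\qquad\kappa_kT_k(T_k+2)=3\alpha_k-1.\tag{7}$$

*Moreover, $\alpha_k\ge\frac12+\frac1{11k}$ and $\alpha_k=\frac12+\frac{1+o(1)}{8k}$.*

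The next lemma shows that layered gradients certify the ratio $\alpha_L$. It holds for each node separately, so the nodes need not agree on their layers.

**Lemma 2.** *For every node $i$ and all $\boldsymbol y,\boldsymbol z,\boldsymbol v\ge\boldsymbol 0$,*

$$\alpha_Lf_i(\boldsymbol y)\le f_i(\boldsymbol z+\boldsymbol v)+\langle\boldsymbol\gamma_i(\boldsymbol z,\boldsymbol v),\boldsymbol y-\boldsymbol v\rangle.$$

Polls are cheap because large layers are activated rarely.

**Lemma 3.** *A poll takes $\mathcal O(\Delta)$ rounds and $\mathcal O(\Delta L\lambda dm^{1/L})$ words in expectation. Conditionally on the vectors $\boldsymbol 0\le\boldsymbol h_i\le\boldsymbol w_i$, it satisfies $\mathbb E\hat{\boldsymbol h}=\boldsymbol h$ and, for every $j$ and $t>0$,*

$$\Pr[\hat h_j>2h_j+t\nu]\le e^{-t\lambda},\qquad\Pr[h_j>2\hat h_j+2\nu]\le e^{-\lambda}.$$

The first loop ensures that few polls are needed in the second.

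**Lemma 4.** *We always have $\boldsymbol a\ge\nu\boldsymbol 1$. With probability at least $1-\epsilon$, we also have $\boldsymbol g(\boldsymbol z)\le\boldsymbol a$ and $H\le900K\,\mathrm{OPT}/\epsilon$.*

Together, these lemmas give the first main theorem.

**Theorem 1.** *LGP has ratio $\alpha_L-6\epsilon$. It uses $\tilde{\mathcal O}(\Delta/\epsilon^4)$ rounds and $\tilde{\mathcal O}(L/\epsilon^4)$ queries per node, and its expected total communication is*

$$\tilde{\mathcal O}\big(n+\Delta L\,d\,m^{1/L}/\epsilon^4\big).$$

*In particular, ratio $1/2$ is attainable with $\tilde{\mathcal O}(n+\Delta d)$ bits.*

## 6 Lower Bounds

We now show that the constants $\alpha_L$ cannot be improved. Fix $L\ge2$ and $\theta=1/q$, where $q$ is a large integer.

The nodes will form nested groups. A group can recognize its best coordinates only after locating a hidden subset of a much larger block, and locating that subset takes many incoming bits.

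### 6.1 The Hard Local Function

We first define a gadget for one level. Its arguments are the mass $t\ge0$ on ordinary coordinates, the mass $u\ge0$ on special coordinates, and a signal $z\in[0,1]$ from the next level. Put $s=t+\min\{u,\theta\}$ and $\bar u=(u-\theta)_+$. Define

$$\Psi_0(t,u,z)=1-(1-\bar u)_+E(s),\qquad E(s)=\frac1{1+\theta}\begin{cases}1+\theta-s,&s\le\theta,\\ e^{\theta-s},&s>\theta.\end{cases}$$

For $k\ge1$, write $T=T_k$ and let

$$\rho(x)=\min\{T,(T+\theta-x)_+\},\qquad\hat\rho(x)=\min\{T-\theta,(T-x)_+\}.$$

With $R(x)=\int_x^\infty\rho$ and $\hat R(x)=\int_x^\infty\hat\rho$, define

$$\Psi_k(t,u,z)=1-\frac{(T+1+\theta-s)_+(1-\bar u)_++R(s)-z\hat R(t)}{T+1+\theta+R(0)}.\tag{8}$$

**Lemma 5.** *For every $k\ge0$:*

*(a) $\Psi_k$ is monotone DR-submodular, takes values in $[0,1]$, and is $1$-Lipschitz in $z$.*

*(b) If $u\le\theta$, then $\Psi_k(t,u,0)=\Psi_k(t+u,0,0)$. If $t+u\le\theta$, this value is $\sigma_k(t+u)$ for a constant $\sigma_k\in(0,1]$.*

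*(c) As $\theta\to0$, $\Psi_k$ converges uniformly to a continuous function $\Psi_k^\circ$ with $\Psi_k^\circ(0,1,1)=1$. Moreover, $\Psi_0^\circ(1,0,z)=\alpha_1$, and $\Psi_k^\circ(1,0,\alpha_k)=\alpha_{k+1}$ for $k\ge1$.*

A *profile* is a vector $\boldsymbol\mu=(r_\ell,t_\ell,u_\ell)_{\ell\in[L]}\in\mathbb R_+^{3L}$, in which $r_\ell$ is the mass on decoy coordinates. Put $G_{L+1}=0$ and

$$G_\ell=\Psi_{L-\ell}\big(t_\ell,u_\ell,(G_{\ell+1}-\theta)_+\big),$$

$$\Lambda(\boldsymbol\mu)=\min\Big\{1,\ G_1+\sum_{\ell=2}^L\big(\min\{G_\ell,\theta\}+\sigma_{L-\ell}r_\ell\big)+\theta\|\boldsymbol\mu\|_1\Big\}.\tag{9}$$

Let $\tilde\Lambda(\boldsymbol\mu)=\mathbb E\Lambda(\boldsymbol\mu+\boldsymbol\zeta)$, where $\boldsymbol\zeta$ has a smooth density with compact support in $(0,\theta/8)^{3L}$.

The linear *blinding map* $B_\ell$ leaves the levels below $\ell$ unchanged. It replaces level $\ell$ by $(r_\ell,t_\ell+u_\ell,0)$, and each level $\ell'>\ell$ by $(r_{\ell'}+t_{\ell'}+u_{\ell'},0,0)$.

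A profile is *$\ell$-revealing* if $\|\boldsymbol\mu\|_1\le1/\theta$ and either $u_\ell>\theta/2$, or $t_{\ell'}+u_{\ell'}>\theta/2$ for some $\ell'>\ell$.

**Lemma 6.** *(a) $\tilde\Lambda$ is smooth, monotone DR-submodular and $[0,1]$-valued.*

*(b) If $\boldsymbol\mu$ is not $\ell$-revealing, then $\tilde\Lambda=\tilde\Lambda\circ B_\ell$ near $\boldsymbol\mu$.*

*(c) There is $\xi=\xi(L,\theta)$, tending to $0$ with $\theta$, with two properties. If $u_\ell\ge1-2\theta$ for all $\ell$, then $\tilde\Lambda(\boldsymbol\mu)\ge1-\xi$. If $r_\ell,t_\ell\le1$ and $u_\ell\le\theta$ for all $\ell$, then $\tilde\Lambda(\boldsymbol\mu)\le\alpha_L+\xi+\sum_\ell r_\ell$.*

### 6.2 The Hard Instance

Take a complete $b$-ary tree with $L$ levels, where $q$ divides $b$. Its $n'=b^{L-1}$ leaves form level $1$ and are assigned to distinct network nodes. This tree is unrelated to the network topology. Color the children of each vertex with $q$ colors, used equally often.

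Let $k_1$ be a positive integer, $k_\ell=k_1b^{\ell-1}$, $\pi=\theta^2/4$ and $A=q/\pi^2$. Each vertex $v$ at level $\ell$ owns a separate block of $Ak_\ell$ coordinates. The blocks use $LAn'k_1$ coordinates in all.

The set $\mathcal C$ consists of the points of $[0,1]^d$ that have sum at most $k_\ell$ on each level-$\ell$ block and vanish outside the blocks. It is a partition matroid polytope.

The coordinates are labeled independently:

- A coordinate of block $v$ joins the set $S_v$ with probability $\pi/q$. Otherwise it is a decoy with a uniformly random color.
- Each member of $S_v$ joins the special set $Y_v$ with probability $\pi$. Hence $\mathbb E|Y_v|=k_\ell$.

For a leaf $i$ with ancestors $v_1=i,v_2,\dots,v_L$, define the profile $\boldsymbol\mu_i(\boldsymbol x)$ by

$$u_\ell=\frac{\boldsymbol x(Y_{v_\ell})}{k_\ell},\qquad t_\ell=\frac{\boldsymbol x(S_{v_\ell}\setminus Y_{v_\ell})}{k_\ell},\qquad r_\ell=\frac{\boldsymbol x(\text{decoys of }v_\ell\text{ with the color of }v_{\ell-1})}{k_\ell},$$

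where $r_1=0$. Leaf $i$ holds $F_i=\tilde\Lambda\circ\boldsymbol\mu_i$ on $[0,1]^d$, and all other nodes hold the zero function.

Let $\mathcal N_v$ be the set of leaves in the subtree of $v$. Let $I_v$ be the total length of the messages that enter $\mathcal N_v$ from outside. The next lemma says that a poorly informed group cannot find its special set.

**Lemma 7.** *Suppose that an algorithm makes at most $Q\ge2$ queries on every instance, and that $k_1\ge K_0\ln Q$ for a sufficiently large constant $K_0=K_0(L,\theta)$. For a vertex $v$ at level $\ell<L$,*

$$\Pr\big[\hat{\boldsymbol x}(Y_v)>\theta k_\ell/2\ \text{ and }\ I_v\le\theta k_{\ell+1}/24\big]\le\theta.$$

*For $\ell=L$, the same bound holds without the condition on $I_v$.*

Counting the groups that can be well informed yields the second main theorem.

**Theorem 2.** *Consider any network with $n\ge2$ nodes.*

*(a) Fix $L\ge2$ and $\alpha>\alpha_L$. There are constants $c,m_0>0$ with the following property. Let $Q\ge d$ and $m_Q=\min\{n,d/\ln Q\}\ge m_0$. Every randomized algorithm with ratio $\alpha$ and at most $Q$ queries has worst-case expected total communication at least*

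$$c\,d\,m_Q^{1/(L-1)}.$$

*(b) Every fixed ratio $\alpha>0$ requires expected total communication $\Omega(d)$.*

For $n\le d$ and polynomial $Q$, we have $m_Q=\tilde\Omega(n)$, and part (b) covers the case $m_Q<m_0$. Theorems 1 and 2 therefore combine as follows.

**Corollary 1.** *Let $2\le n\le d$, let $\Delta$ be polylogarithmic in $d$, and allow polynomially many queries. The optimal expected total communication for a fixed ratio $\alpha$ is*

$$\tilde\Theta(d)\quad\text{if }0<\alpha\le\tfrac12,\qquad\qquad\tilde\Theta(dn^{1/L})\quad\text{if }\alpha_{L+1}<\alpha<\alpha_L,\ L\ge1.$$

## 7 Conclusion

We have determined the trade-off between approximation ratio and total communication for problem (1) on networks of small diameter with $n\le d$. The factor $nd$ paid by gradient tracking is necessary, up to logarithms, for every ratio above $\alpha_2\approx0.560$. Below that value, the cost falls in steps until it reaches $\tilde\Theta(d)$ at $1/2$. For $n>d$, the bounds match up to logarithms and the additive setup cost $\tilde{\mathcal O}(n)$.

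LGP relies on a root and exact gradients, and its dependence on $\epsilon$ is not optimized. The cost exactly at the thresholds $\alpha_L$ and the trade-off with unlimited local queries remain open.

## References

Bian, A. A., Mirzasoleiman, B., Buhmann, J. M., and Krause, A. (2017). Guaranteed non-convex optimization: Submodular maximization over continuous domains. *AISTATS*.

Calinescu, G., Chekuri, C., Pál, M., and Vondrák, J. (2011). Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*

Feldman, M., Norouzi-Fard, A., Svensson, O., and Zenklusen, R. (2020). The one-way communication complexity of submodular maximization with applications to streaming and robustness. *STOC*.

Filmus, Y. and Ward, J. (2014). Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*

Fisher, M. L., Nemhauser, G. L., and Wolsey, L. A. (1978). An analysis of approximations for maximizing submodular set functions II. *Math. Programming Study*.

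Fu, S., Zhang, Q., and Tao, D. (2026). A sharp barrier of consistent submodular maximization: Any improvement over $2-\sqrt2$ entails exponential queries or linear recourse. arXiv:2609.09986.

Ghadiri, M., Lee, Y. T., Padmanabhan, S., Swartworth, W., Woodruff, D., and Ye, G. (2024). Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146.

Gruntkowska, K., Tyurin, A., and Richtárik, P. (2024). Improving the worst-case bidirectional communication complexity for nonconvex distributed optimization under function similarity. *NeurIPS*.

Hassani, H., Soltanolkotabi, M., and Karbasi, A. (2017). Gradient methods for submodular maximization. *NeurIPS*.

Huang, C.-C., Kakimura, N., Mauras, S., and Yoshida, Y. (2020). Approximability of monotone submodular function maximization under cardinality and matroid constraints in the streaming model. arXiv:2002.05477.

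Lu, Y., Pedramfar, M., and Aggarwal, V. (2025). Decentralized projection-free online upper-linearizable optimization with applications to DR-submodular optimization. arXiv:2501.18183.

Mokhtari, A., Hassani, H., and Karbasi, A. (2018). Decentralized submodular maximization: Bridging discrete and continuous settings. *ICML*.

Pedramfar, M. and Aggarwal, V. (2024). From linear to linearizable optimization: A novel framework with applications to stationary and non-stationary DR-submodular optimization. *NeurIPS*.

Rafiey, A. (2024). Decomposable submodular maximization in federated setting. arXiv:2402.00138.

Shalev-Shwartz, S. (2012). Online learning and online convex optimization. *Foundations and Trends in Machine Learning*.

Tyurin, A. (2025). Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836.

Vetta, A. (2002). Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. *FOCS*.

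Vondrák, J. (2013). Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*

Wan, Y., Shen, Y., Yu, D., Xue, B., and Song, M. (2026). Improved approximate regret for decentralized online continuous submodular maximization via reductions. arXiv:2602.09502.

Xie, J., Zhang, C., Shen, Z., Mi, C., and Qian, H. (2019). Decentralized gradient tracking for continuous DR-submodular maximization. *AISTATS*.

Zhang, Q., Deng, Z., Chen, Z., Hu, H., and Yang, Y. (2022). Stochastic continuous submodular maximization: Boosting via non-oblivious function. *ICML*.

## Appendix

### A.1 Proof of Lemma 1

Drop the index $k$, and put $\delta=\alpha-1/2$. Assume inductively that $0<\delta\le1/2-1/e$. By (2), $\kappa$ is the positive root of

$$\kappa^2+(3\alpha-1)\kappa=(2\alpha-1)^2.$$

Together with the definition of $T$, this gives (7). It also gives $\kappa\le8\delta^2/(1+6\delta)<\delta$. Hence $T=2\delta/\kappa-1>1$, the next gap $\delta-\kappa$ is positive, and

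$$\frac1{\delta-\kappa}\le\frac1\delta+\frac8{1-2\delta}\le\frac1\delta+11.$$

Since $1/(\alpha_1-1/2)<11$, the lower bound on $\alpha_k$ follows.

The gaps decrease, so $\kappa\to0$, and the quadratic equation forces $\delta\to0$. Thus $\kappa=(8+o(1))\delta^2$, and $1/\delta$ grows by $8+o(1)$ per step.

Finally, $\int\omega_1=\alpha_1$, and $\int\omega_{k+1}=1-\alpha+\kappa T=\alpha-\kappa$ by (7). ∎

### A.2 Proof of Lemma 2

We use induction on $L$, for every partition into layers and every nonnegative $f$ with the gradient properties of Section 3. Let $h(t)=f(\boldsymbol z_1+t\boldsymbol v_1)$.

For $L=1$, monotonicity and concavity along $\boldsymbol y$ give $f(\boldsymbol y)\le h(t)+\langle\nabla f(\boldsymbol z+t\boldsymbol v),\boldsymbol y\rangle$. Integrating against $\omega_1$ yields

$$\alpha_1f(\boldsymbol y)\le\int_0^1e^{t-1}(h+h')\,dt+\langle\boldsymbol\gamma,\boldsymbol y-\boldsymbol v\rangle.$$

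The integral equals $h(1)-h(0)/e\le h(1)$, as required.

For $L\ge2$, write $\alpha,\kappa,T$ for $\alpha_{L-1},\kappa_{L-1},T_{L-1}$. Put $\boldsymbol y'=\boldsymbol y-\boldsymbol y_1$ and $\varphi(t)=f(\boldsymbol z_1+t\boldsymbol v_1+\boldsymbol y')$. Then $\varphi$ is concave and $\varphi\ge h$. Because the gradient is nonincreasing,

$$f(\boldsymbol y)\le\varphi(t)+\langle\nabla f(\boldsymbol z_1+t\boldsymbol v_1),\boldsymbol y_1\rangle.$$

Integrating against $\omega_L$ gives

$$\alpha_Lf(\boldsymbol y)\le\int\omega_L\varphi+\int\omega_Lh'+\langle\boldsymbol\gamma,\boldsymbol y_1-\boldsymbol v_1\rangle.$$

Since $h(0)\ge0$ and $h(T)\le\varphi(T)$, we have $\int\omega_Lh'\le(1-\alpha)h(1)+\kappa\varphi(T)$.

Consider the measure with density $\omega_L$ and an additional atom of mass $\kappa$ at $T$. By (7), its mass is $1-\alpha+\kappa(T+1)=\alpha$, and its first moment is $(1-\alpha)/2+\kappa T(T+2)/2=\alpha$. Jensen's inequality gives $\int\omega_L\varphi+\kappa\varphi(T)\le\alpha\varphi(1)$. Therefore

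$$\alpha_Lf(\boldsymbol y)\le h(1)+\alpha\big(\varphi(1)-h(1)\big)+\langle\boldsymbol\gamma,\boldsymbol y_1-\boldsymbol v_1\rangle.$$

Now apply the induction hypothesis to the nonnegative function $f(\boldsymbol z_1+\boldsymbol v_1+\cdot)-h(1)$ on layers $2,\dots,L$. Its layered gradient is the restriction of $\boldsymbol\gamma$ to those layers. Hence

$$\alpha\big(\varphi(1)-h(1)\big)\le f(\boldsymbol z+\boldsymbol v)-h(1)+\langle\boldsymbol\gamma,\boldsymbol y'-(\boldsymbol v-\boldsymbol v_1)\rangle.$$

Substituting this into the previous display completes the proof. ∎

### A.3 Proof of Lemma 3

Activating layer $\ell$ costs $\mathcal O(d_\ell)$ words on each of at most $\Delta$ links. Indeed, the transmitted entries are multiples of $\epsilon^2$ in $[0,d]$, and the reports are integers at most $\lambda d+1$. The requests, answers and reports each take at most $\Delta$ rounds.

For the first layer, $\sum_ip_{i1}\le\min\{n,\lambda d\}\le\lambda m$, so $\sum_ip_{i1}d_1\le\lambda dm^{1/L}$. For $\ell\ge2$, we have $d_\ell/(d_{\ell-1}+1)\le m^{1/L}$, so

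$$\sum_ip_{i\ell}d_\ell\le m^{1/L}V/\tau=\lambda dm^{1/L}.$$

This proves the bound on the cost.

Fix $j$, and suppose it lies in layer $\ell$ of node $i$. The ranking gives $h_{ij}\le W_i/(d_{\ell-1}+1)$. If $p_{i\ell}<1$, the number being rounded is therefore at most $1$, and the node contributes a Bernoulli variable of mean $h_{ij}/\tau$. If $p_{i\ell}=1$, it contributes a fixed integer plus a Bernoulli variable, with the same total mean.

Thus $X=\hat h_j/\tau$ is a sum of independent $\{0,1\}$ variables with mean $\mu=h_j/\tau$. Consequently,

$$\mathbb Ee^X\le e^{(e-1)\mu}\le e^{2\mu},\qquad\mathbb Ee^{-X}\le e^{-(1-1/e)\mu}\le e^{-\mu/2}.$$

Markov's inequality and $\nu=\lambda\tau$ give both tail bounds. ∎

### A.4 Proof of Lemma 4

The bound $\boldsymbol a^{(k)}\ge\nu\boldsymbol 1$ follows from the update rule. Except with probability $2dKe^{-\lambda}=\epsilon$, neither deviation in Lemma 3 (with $t=1$) occurs during the first loop. Assume this event. Since $\boldsymbol g$ is nonincreasing, induction on $k$ gives

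$$\boldsymbol g(\boldsymbol z^{(k)})\le\boldsymbol a^{(k)}\le4\boldsymbol g(\boldsymbol z^{(k)})+4\nu\boldsymbol 1\qquad(k\ge1).$$

For any $\boldsymbol x\ge\boldsymbol 0$, concavity along each layer gives

$$\langle\boldsymbol g_i(\boldsymbol x),\boldsymbol x\rangle\le\sum_\ell\big(f_i(\boldsymbol x_{\le\ell})-f_i(\boldsymbol x_{<\ell})\big)\le f_i(\boldsymbol x).$$

The point $\epsilon\boldsymbol 1+\boldsymbol z^{(k)}$ is dominated by a point of $\mathcal C$, so $\langle\boldsymbol g(\boldsymbol z^{(k)}),\boldsymbol z^{(k)}\rangle\le\mathrm{OPT}$. Since $\|\boldsymbol g\|_1\le V$, accounting for rounding gives

$$\langle\boldsymbol g(\boldsymbol z^{(k)}),\epsilon\boldsymbol b^{(k)}/K\rangle\le\mathrm{OPT}+\epsilon^2V\le2\,\mathrm{OPT}.$$

By (3) and (4),

$$\langle\boldsymbol a^{(k)},\boldsymbol b^{(k)}\rangle\le8K\,\mathrm{OPT}/\epsilon+4V\le M:=16K\,\mathrm{OPT}/\epsilon.$$

Let $r=1-\eta\ge1/2$, $D=eM^r$ and $\Phi_k=\max_{\boldsymbol y\in\mathcal C}\sum_j(a_j^{(k)}y_j)^r$. Write $\boldsymbol b=\boldsymbol b^{(k)}$ and $c_j=(a_j^{(k)}b_j)^r$. Concavity of $x^r$ gives $\sum_jc_j\le d^\eta M^r\le D$.

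All $b_j$ are positive, because $\boldsymbol 1\in\mathcal C$ and $x^r$ has infinite slope at $0$. The inequality $\boldsymbol a^{(k)}\le\boldsymbol a^{(k-1)}$ and first-order optimality of $\boldsymbol b$ give, for $\boldsymbol y\in\mathcal C$,

$$\sum_jc_j\frac{y_j}{b_j}\le\sum_j(a_j^{(k-1)}b_j)^r\frac{y_j}{b_j}\le\Phi_{k-1}.$$

By Hölder's inequality,

$$\sum_j(a_j^{(k)}y_j)^r=\sum_jc_j(y_j/b_j)^r\le D^\eta\Phi_{k-1}^r.$$

Hence $\Phi_k/D\le(\Phi_{k-1}/D)^r$. Also $\Phi_0\le d^\eta(dV)^r\le dD$ and $r^K\le1/(8d)$. It follows that $\Phi_K\le eD$, and so $H\le\Phi_K^{1/r}\le e^4M\le900K\,\mathrm{OPT}/\epsilon$. ∎

### A.5 Proof of Theorem 1

Condition on an outcome of the first loop that satisfies Lemma 4.

We use the standard bound for follow-the-regularized-leader (Shalev-Shwartz, 2012). On a closed convex subset of the simplex in $\mathbb R^{d+1}$, with the entropy regularizer and step size $\beta$, the regret against arbitrary linear rewards $\boldsymbol c^{(s)}$ is at most

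$$\frac{\ln(d+1)}\beta+\beta\sum_s\|\boldsymbol c^{(s)}\|_\infty^2.$$

The second loop is this method on $P(\mathcal C)$, with $\beta=N^{-1/2}$, $c_j^{(s)}=\hat\gamma_j^{(s)}/a_j$ and $c_{d+1}^{(s)}=0$. By (6) and Lemmas 3 and 4, for $t\ge1$,

$$\Pr[\|\boldsymbol c^{(s)}\|_\infty>2+t]\le de^{-t\lambda}\le e^{-t}.$$

Thus $\mathbb E\|\boldsymbol c^{(s)}\|_\infty^2\le9+8/e\le12$. Given the past, $\hat{\boldsymbol\gamma}^{(s)}$ has mean $\boldsymbol\gamma^{(s)}=\boldsymbol\gamma(\boldsymbol z,\boldsymbol v^{(s)})$. Therefore

$$\frac1N\sum_s\mathbb E\langle\boldsymbol\gamma^{(s)},\boldsymbol x^*-\boldsymbol y^{(s)}\rangle\le\frac{H(\ln(d+1)+12)}{\sqrt N}\le\epsilon\,\mathrm{OPT}.$$

Sum Lemma 2 over the nodes, with $\boldsymbol y=(1-2\epsilon)\boldsymbol x^*$. Monotonicity and concavity along $\boldsymbol x^*$ give $\sum_if_i(\boldsymbol y)\ge(1-2\epsilon)\mathrm{OPT}$. Moreover, $\epsilon\boldsymbol 1+\boldsymbol z+\boldsymbol v^{(s)}\le\boldsymbol x^{(s)}$, and rounding $\boldsymbol v^{(s)}$ changes the inner product by at most $\epsilon^2V\le2\epsilon\,\mathrm{OPT}$. Hence

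$$\alpha_L(1-2\epsilon)\mathrm{OPT}\le F(\boldsymbol x^{(s)})+(1-2\epsilon)\langle\boldsymbol\gamma^{(s)},\boldsymbol x^*-\boldsymbol y^{(s)}\rangle+2\epsilon\,\mathrm{OPT}.$$

Averaging over $s$ gives ratio $\alpha_L-5\epsilon$. Removing the conditioning costs at most another $\epsilon$.

There are $K+N=\tilde{\mathcal O}(\epsilon^{-4})$ polls, so Lemma 3 gives the resource bounds. For ratio $1/2$, take $L=\max\{1,\lceil\log_2m\rceil\}$ and $\epsilon=1/(66L)$. Then $m^{1/L}\le2$, and $\alpha_L-6\epsilon\ge1/2$ by Lemma 1. ∎

### A.6 Proof of Lemma 5

The gadgets are Lipschitz. For DR-submodularity and monotonicity, it therefore suffices to show that their right partial derivatives are nonnegative and nonincreasing in every variable.

**The case $k=0$.** The function $-E'(s)=\min\{1,e^{\theta-s}\}/(1+\theta)$ is nonincreasing, and $\partial_t\Psi_0=-E'(s)(1-\bar u)_+$. The derivative in $u$ is $-E'(s)$ for $u<\theta$ and $E(t+\theta)\mathbb 1\{\bar u<1\}$ for $u\ge\theta$. These two expressions agree at $u=\theta$. This proves (a).

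Part (b) holds with $\sigma_0=1/(1+\theta)$. Part (c) holds with $\Psi_0^\circ=1-(1-u)_+e^{-t}$.

**The case $k\ge1$.** Let $Z$ be the denominator in (8). Then

$$Z\,\partial_t\Psi_k=\mathbb 1\{s<T+1+\theta\}(1-\bar u)_++\rho(s)-z\hat\rho(t),\qquad Z\,\partial_z\Psi_k=\hat R(t),$$

$$Z\,\partial_u\Psi_k=\begin{cases}\mathbb 1\{s<T+1+\theta\}+\rho(s),&u<\theta,\\(T+1-t)_+\mathbb 1\{\bar u<1\},&u\ge\theta.\end{cases}$$

We have $\rho(s)\ge\rho(t+\theta)=(T-t)_+\ge\hat\rho(t)$. Hence all three derivatives are nonnegative, and $R(s)\ge R(t+\theta)\ge\hat R(t)$. Since $\Psi_k(0,0,0)=0$, the values lie in $[0,1]$. The Lipschitz bound follows from $\hat R(t)\le R(0)\le Z$.

Two of the monotonicity checks are not immediate:

- The function $\hat\rho(t)$ decreases only for $t\in[\theta,T]$, where its slope is $-1$. There $s\in[\theta,T+\theta]$, so $\rho(s)$ also has slope $-1$. Since $z\le1$, the derivative $\partial_t\Psi_k$ is nonincreasing in $t$.
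- For $u<\theta$, we have $Z\partial_u\Psi_k\ge\mathbb 1\{t<T+1\}+(T-t)_+\ge(T+1-t)_+$. Thus $\partial_u\Psi_k$ does not increase at $u=\theta$.

This proves (a). For $u\le\theta$ and $z=0$, expression (8) depends only on $s=t+u$. It has slope $(T+1)/Z\le1$ for $s\le\theta$, which proves (b).

For (c), put $J=T+1>2$. The uniform limit is

$$\Psi_k^\circ(t,u,z)=1-\frac{2(J-t)_+(1-u)_++(1-z)(T-t)_+^2}{J^2+1},$$

which equals $1$ at $(0,1,1)$. From (7),

$$1=\kappa_k(J-2)(2J+1),\qquad1-\alpha_k=\kappa_k(J^2-2J-1).$$

The numerator at $(1,0,\alpha_k)$ is therefore

$$\kappa_k(J-2)\big[2(J-1)(2J+1)+(J^2-2J-1)(J-2)\big]=\kappa_kJ(J-2)(J^2+1).$$

Finally, $\kappa_kJ(J-2)=1-\alpha_k+\kappa_k=1-\alpha_{k+1}$. ∎

### A.7 Proof of Lemma 6

**(a)** Two operations preserve monotone DR-submodularity.

The first is substituting a monotone DR-submodular function of new variables for one argument. As the variables grow, an increment of the inner function starts from a larger value and becomes shorter, so the outer increment cannot increase.

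The second replaces a function $\Phi(\boldsymbol y,z)$ that is $1$-Lipschitz in $z$ by $\Phi(\boldsymbol y,(z-\theta)_+)+\min\{z,\theta\}$. Increments in $\boldsymbol y$ remain nonincreasing. The right derivative in $z$ is $1$ below $\theta$ and $\partial_z\Phi(\boldsymbol y,z-\theta)\le1$ afterwards, so it is also nonincreasing.

Start from $\Phi_1(z)=z$ and define

$$\Phi_{\ell+1}(\,\cdot\,,t_\ell,u_\ell,z)=\Phi_\ell\big(\,\cdot\,,\Psi_{L-\ell}(t_\ell,u_\ell,(z-\theta)_+)\big)+\min\{z,\theta\}.$$

By induction, each $\Phi_\ell$ is monotone DR-submodular and $1$-Lipschitz in its last argument. Substituting $G_L$ into $\Phi_L$ gives $G_1+\sum_{\ell\ge2}\min\{G_\ell,\theta\}$. Adding nonnegative linear terms, truncating at $1$, and averaging over shifts all preserve the property. The averaging also gives smoothness.

**(b)** If $\|\boldsymbol\mu\|_1>1/\theta$, both functions equal $1$ near $\boldsymbol\mu$, since $B_\ell$ preserves total mass.

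Next, consider any profile with $u_\ell\le\theta$ and $t_{\ell'}+u_{\ell'}\le\theta$ for all $\ell'>\ell$. Downward induction with Lemma 5(b) gives $G_{\ell'}=\sigma_{L-\ell'}(t_{\ell'}+u_{\ell'})\le\theta$ for those $\ell'$. Hence each such level enters (9) only through $r_{\ell'}+t_{\ell'}+u_{\ell'}$. Also $G_\ell=\Psi_{L-\ell}(t_\ell+u_\ell,0,0)$. Thus $\Lambda=\Lambda\circ B_\ell$ on all such profiles.

Now let $\boldsymbol\mu$ be non-revealing with $\|\boldsymbol\mu\|_1\le1/\theta$, and let $\boldsymbol\mu'$ be close to it. Both $\boldsymbol\mu'+\boldsymbol\zeta$ and $B_\ell\boldsymbol\mu'+\boldsymbol\zeta$ are profiles of the kind just considered, and they have the same image under $B_\ell$. Averaging over $\boldsymbol\zeta$ proves (b).

**(c)** Use monotonicity and Lemma 5(c), from level $L$ down to level $1$. As $\theta\to0$, the first hypothesis gives $G_\ell\ge1-o(1)$ at every level. The second gives $G_\ell\le\alpha_{L-\ell+1}+o(1)$, also after the shift by $\boldsymbol\zeta$. In the second case, the remaining terms of (9) total at most $\sum_\ell r_\ell+\mathcal O(L\theta)$. ∎

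### A.8 Proof of Lemma 7

We use the following Chernoff bound. Suppose that $\boldsymbol x\in[0,1]^d$ is fixed with $\boldsymbol x(U)\le k/\theta$, and that $S$ contains each element of $U$ independently with probability at most $\pi$. Then $\mathbb E\boldsymbol x(S)\le\theta k/4$, and

$$\Pr[\boldsymbol x(S)>\theta k/2]\le e^{-\theta k/12}.\tag{10}$$

Fix the algorithm's random bits. In the *blind run*, every $i\in\mathcal N_v$ holds $\tilde\Lambda\circ B_\ell\circ\boldsymbol\mu_i$, and the other nodes keep their functions. This is again a valid instance. Call a query $\boldsymbol x$ by $i\in\mathcal N_v$ *light* if $\|\boldsymbol\mu_i(\boldsymbol x)\|_1\le1/\theta$.

**The special set.** Let $\mathcal E_1$ be the event that the output or some light query of the blind run has $\boldsymbol x(Y_v)>\theta k_\ell/2$.

Given $S_v$ and all the other labels, no function in the blind run depends on $Y_v$. The output and the light queries are then fixed points with $\boldsymbol x(S_v)\le k_\ell/\theta$. By (10),

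$$\Pr[\mathcal E_1]\le(Q+1)e^{-\theta k_\ell/12}.$$

**The ancestors' sets.** For $\ell<L$, let $\mathcal E_2$ be the event that the blind run makes a light query with $t_{\ell'}+u_{\ell'}>\theta/2$ for some $\ell'>\ell$, at a time when at most $\theta k_{\ell+1}/24$ bits have entered $\mathcal N_v$. For $\ell=L$, let $\mathcal E_2$ be empty.

Let $v=v_\ell,v_{\ell+1},\dots,v_L$ be the path from $v$ to the top of the tree. For $\ell'>\ell$, the blind functions of $\mathcal N_v$ depend on block $v_{\ell'}$ only through the common set

$$U_{\ell'}=S_{v_{\ell'}}\cup\{\text{decoys of }v_{\ell'}\text{ with the color of }v_{\ell'-1}\}.$$

Condition on these sets and on all labels in the subtree of $v$. Each element of $U_{\ell'}$ then belongs to $S_{v_{\ell'}}$ independently, with probability $\pi/(\pi+1-\pi/q)\le\pi$.

There are at most $2^{1+\theta k_{\ell+1}/24}$ lists of incoming messages within the bit limit. Messages carry their round numbers, so each list determines a simulation of $\mathcal N_v$, which we stop after $Q$ queries. Under the conditioning, the queries in these simulations are fixed. Every query relevant to $\mathcal E_2$ appears in one of them. By (10) and a union bound,

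$$\Pr[\mathcal E_2]\le2LQe^{-\theta k_{\ell+1}/24}.$$

For sufficiently large $K_0$, we obtain $\Pr[\mathcal E_1\cup\mathcal E_2]\le\theta$.

**Coupling.** By Lemma 6(b), the real and blind runs coincide until a node of $\mathcal N_v$ makes an $\ell$-revealing query. Suppose that the real run satisfies the event in the lemma.

If a revealing query occurs, the first one is made in both runs, and for $\ell<L$ it is made within the bit limit. So $\mathcal E_1$ or $\mathcal E_2$ holds. If none occurs, the outputs coincide and $\mathcal E_1$ holds. ∎

### A.9 Proof of Theorem 2

**(a)** Choose $\theta=1/q$ so small that

$$\alpha_L+\xi+3L\theta<\alpha(1-\theta)(1-\xi).\tag{11}$$

Let $m'=\min\{n,\,d/(LA\lceil K_0\ln Q\rceil)\}$, and let $b$ be the largest multiple of $q$ with $b^{L-1}\le m'$. For large $m_0$, we have $b=\Omega(m_Q^{1/(L-1)})$. Set $k_1=\lfloor d/(LAn')\rfloor$. The instance then fits in dimension $d$, with $k_1\ge K_0\ln Q$ and $n'k_1\ge d/(2LA)$.

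By the Chernoff bound, every $|Y_v|$ lies within a factor $1\pm\theta$ of its mean, except with probability $2de^{-\theta^2k_1/3}$. This is at most $\theta$ for large $K_0$, because $Q\ge d$. On this event, the indicator of $\bigcup_vY_v$ divided by $1+\theta$ is feasible, and all its special masses are at least $1-2\theta$. Lemma 6(c) gives

$$\mathbb E\,\mathrm{OPT}\ge n'(1-\theta)(1-\xi).$$

Suppose that the expected total communication is at most $\Gamma=\theta^2n'k_1b/24$. The $n'/b^{\ell-1}$ groups at level $\ell<L$ are disjoint, so their values $I_v$ sum to at most the total communication. The expected fraction of these groups with $I_v>\theta k_{\ell+1}/24$ is therefore at most

$$\frac{\Gamma}{(n'/b^{\ell-1})\cdot\theta k_1b^\ell/24}=\theta.$$

By Lemma 7, with probability at least $1-2L\theta$, a uniformly random leaf has $u_\ell\le\theta/2$ at the output for every $\ell$.

Feasibility gives $r_\ell,t_\ell\le1$. The colors are used equally often, so the average of $r_\ell$ over the leaves is at most $1/q=\theta$. Lemma 6 now gives

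$$\mathbb EF(\hat{\boldsymbol x})\le n'(\alpha_L+\xi+3L\theta)<\alpha\,\mathbb E\,\mathrm{OPT},$$

where the last step uses (11). This contradicts the ratio. Hence the expected communication on some instance exceeds $\Gamma=\Omega(dm_Q^{1/(L-1)})$.

**(b)** Let $\beta=\alpha/4$ and $\mathcal C=\{\boldsymbol x\in[0,1]^d:\|\boldsymbol x\|_1\le\beta d\}$. One node other than the root holds the function $\boldsymbol x(Y)$, where $Y$ contains each coordinate independently with probability $\beta$. All other nodes hold zero. Then $\mathbb E\,\mathrm{OPT}=(1-o(1))\beta d$.

Suppose that the expected communication is at most $\beta^3d/6$. With probability at least $1-\beta$, the root receives at most $\beta^2d/6$ bits. For fixed random bits, it then has at most $2^{1+\beta^2d/6}$ possible outputs.

Each such output has value above $2\beta^2d$ with probability at most $e^{-\beta^2d/3}$, and no feasible point has value above $\beta d$. Thus $\mathbb EF(\hat{\boldsymbol x})\le(3\beta+o(1))\beta d$, which contradicts ratio $4\beta$ for large $d$. ∎
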